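# On the Number of Weighted Solves Needed for Equality-Constrained Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Loan's improvement iteration minimizes $\|Ax-b\|_2$ subject to $Bx=d$ by solving a sequence of least-squares problems that share one weighted matrix. Assuming exact arithmetic, independent constraints and a unique solution, we determine exactly how many such solves are needed in the worst case to obtain $\|d-Bx\|_2\le\delta\|b-Ax\|_2$. The answer is a ratio of elliptic integrals, rounded up. For fixed weight and $\delta$ it grows only logarithmically with the largest generalized singular value. A short recurrence attains this count with one QR factorization and returns the exact solution of a perturbed problem. Among methods that know the triangular factor and otherwise reach $A$ and $B$ only through products or through solves with no larger weight, none can save a step in all dimensions, even with randomization. We also identify the best constant that such methods can achieve in Van Loan's bound on the constraint residual.

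## 1. Introduction

This paper concerns the LSE problem

$$\min_{Bx=d}\|Ax-b\| \tag{1.1}$$

with $A\in R^{m\times n}$, $B\in R^{p\times n}$ and $p\le n\le m$. All norms are 2-norms and arithmetic is exact. We suppose throughout that

$$\operatorname{rank}(B)=p,\qquad N(A)\cap N(B)=\{0\}, \tag{1.2}$$

so that there is a unique solution $x_{LSE}$.

The method of weighting picks $\mu>0$ and computes the minimizer $x(\mu)$ of

$$\left\|\binom{\mu B}{A}x-\binom{\mu d}{b}\right\|. \tag{1.3}$$

Let $R_\mu$ be the triangular QR factor of this matrix. A least-squares problem with the same matrix and any right-hand side will be called a *solve*. Large weights call for row and column interchanges, and so Van Loan [18] keeps $\mu$ moderate and corrects $x(\mu)$ with further solves:

**Algorithm 1.1**

> Set $x^{(1)}=x(\mu)$.
>
> For $k=1,2,\ldots$
>
> $\qquad$ Solve $\left\|\binom{\mu B}{A}g-\binom{\mu(d-Bx^{(k)})}{0}\right\|=\min$ and set $x^{(k+1)}=x^{(k)}+g$.

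Let $\mu_p$ be the largest generalized singular value of $(A,B)$. We assume $\mu_p>0$, since otherwise $x(\mu)=x_{LSE}$. The main result of [18] gives

$$\|x^{(k)}-x_{LSE}\|\le\frac{c\Delta}{\beta_p},\qquad \|d-Bx^{(k)}\|\le c\Delta,\qquad \|A(x^{(k)}-x_{LSE})\|\le c\mu_p\Delta \tag{1.4}$$

with $c=\frac1{2\mu}\big(\mu_p^2/(\mu_p^2+\mu^2)\big)^{k-1}$. The quantities $\Delta$ and $\beta_p$ are recalled in §2.

Barlow [4] analyzed the effect of roundoff, and Barlow and Vemulapati [5] showed that two iterations can be made to suffice if the problem is at most moderately ill-conditioned. Algorithm 1.1 is also the augmented Lagrangian or iterated penalty method; see [10] for recent convergence estimates. Its acceleration by conjugate gradients or bidiagonalization is well known [3, 11]. The resulting Chebyshev bound on the number of solves is of order $\mu_p/\mu$ per digit when $\mu_p\ge\mu$.

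We ask for the exact number of solves needed to pass the computable test

$$\|d-Bx\|\le\delta\,\|b-Ax\|. \tag{1.5}$$

This is a backward error test. It holds whenever $x$ solves

$$\min_{(B+FA)x=d+Fb}\|Ax-b\|\qquad\text{for some }\|F\|\le\delta, \tag{1.6}$$

and we prove the converse for the vector that we compute. The worst-case number of solves turns out to be

$$K=\left\lceil\frac{\ell(\infty)}{2\,\ell(\mu)}\right\rceil,\qquad \ell(w)=\int_0^w\frac{dt}{\sqrt{(1+t^2/\mu_p^2)(1+\delta^2t^2)}}. \tag{1.7}$$

We have $K=1$ if $\mu^2\delta\ge\mu_p$, and otherwise

$$K\le\left\lceil\min\left\{\frac{\operatorname{arsinh}\big(1/\sqrt{\delta\mu_p}\big)}{\operatorname{arsinh}(\mu/\mu_p)},\ \frac{\operatorname{arsinh}\sqrt{\delta\mu_p}}{\operatorname{arsinh}(\mu\delta)}\right\}\right\rceil. \tag{1.8}$$

Our scheme needs at most $K$ solves and does not have to know $\mu_p$. In sufficiently high dimension, no method based on $R_\mu$, products and weighted solves can guarantee fewer steps. This remains true with random choices, several right-hand sides per step, and adaptively chosen weights up to $\mu$.

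For fixed $\mu$ and $\delta$, the number $K$ grows like $\log\mu_p$, while the worst-case count for Algorithm 1.1 grows like $\mu_p$. For fixed $\mu$ and $\mu_p$ with $\delta\to0$, formula (1.7) reproduces the Chebyshev convergence factor. On some problems, however, the two usual Krylov accelerations need nearly quadratically and exponentially more than $K$ solves to pass (1.5).

The closest work concerns square linear systems. Minimizing the backward error over a Krylov space is due to Kasenally [13]. Dereziński, Nakatsukasa and Rebrova [9] proved that on the normal equations this gives backward error $O(\log\kappa/k)$, where $\kappa$ is the condition number. The second bound in (1.8) is of this type. They also trade $\log\kappa$ for $\log n$ by randomization. For symmetric systems the complexity of backward error $\varepsilon$ is $\Theta(1/\varepsilon)$ [8]. Lower bounds on residuals are classical for deterministic methods [14] and are known to within a factor of about four for randomized ones [7]. To our knowledge, the count (1.7) is new, as is the lower bound that matches it to the last step and shows the logarithm to be necessary.

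In §2 the question is reduced to one about polynomials, which is settled in §3. The scheme is given in §4 and the lower bound in §5. Examples follow in §6.

## 2. Theoretical Analysis of the Corrected Solutions

We use the generalized singular value decomposition as normalized in [18, Theorem 2.1]. There are orthogonal matrices $U=[u_i]$ and $V=[v_i]$ and a nonsingular $X=[x_i]$ with $\|X\|=1$ such that

$$U^TAX=\operatorname{diag}(\alpha_1,\ldots,\alpha_n),\qquad V^TBX=\operatorname{diag}(\beta_1,\ldots,\beta_p),$$

where $0=\alpha_1=\cdots=\alpha_q<\alpha_{q+1}\le\cdots\le\alpha_n$ and $\beta_1\ge\cdots\ge\beta_p>0$. Here and in §4, sums run over $i=q+1,\ldots,p$. Put

$$\mu_i=\alpha_i/\beta_i,\qquad \rho_i=u_i^Tb-\mu_iv_i^Td,\qquad \Delta^2=\sum\rho_i^2 .$$

By [18, (2.15)], $b-Ax_{LSE}=r_{LS}+\sum\rho_iu_i$, where $r_{LS}$ is orthogonal to the range of $A$. We also write

$$a=1/\mu_p,\qquad z_i=1/\mu_i\ge a,\qquad \tau(z)=\frac1{1+\mu^2z^2},\qquad \tau_i=\tau(z_i).$$

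For a polynomial $f$ define

$$e[f]=\sum\frac{\rho_i}{\alpha_i}f(\tau_i)\,x_i,\qquad x[f]=x_{LSE}+e[f].$$

Van Loan's error formula [18, (4.2)] says that the $k$-th iterate of Algorithm 1.1 is $x[\tau^k]$. The affine combinations of the first $k$ iterates are therefore the vectors $x[f]$ with $f$ in

$$\mathcal F_k=\{f:\ \deg f\le k,\ f(0)=0,\ f(1)=1\}.$$

As functions of $z$, the members of $\mathcal F_k$ are the quotients $h(z^2)/(1+\mu^2z^2)^k$ with $\deg h<k$ and $h(0)=1$.

**Lemma 2.1**

Let $x=x[f]$, $r=b-Ax$ and $s=d-Bx$. Then

$$s=-\sum\rho_iz_if(\tau_i)v_i,\qquad r=r_{LS}+\sum\rho_i(1-f(\tau_i))u_i, \tag{2.1}$$

$$\|x-x_{LSE}\|\le\|s\|/\beta_p,\qquad \|A(x-x_{LSE})\|\le\mu_p\|s\|. \tag{2.2}$$

Suppose also that (1.5) holds and that either $s=0$ or

$$\sum\rho_i^2(1-f(\tau_i))>0. \tag{2.3}$$

Then $x$ is the unique solution of a problem (1.6) in which $N(B+FA)=N(B)$.

**Proof**

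The relations $Ax_i=\alpha_iu_i$ and $Bx_i=\beta_iv_i$ give (2.1). Since $1/\alpha_i=z_i/\beta_i$ and $\|X\|=1$, we get (2.2).

If $s=0$ then $x=x_{LSE}$ and we take $F=0$. Otherwise $r\ne0$, and we take $F=-sr^T/\|r\|^2$. Then $\|F\|\le\delta$ and $s+Fr=0$, so $x$ satisfies the perturbed constraint. The vector $\lambda=-\sum\rho_i\mu_i(1-f(\tau_i))v_i$ satisfies $A^Tr+B^T\lambda=0$, and hence

$$B+FA=\left(I+\frac{s\lambda^T}{\|r\|^2}\right)B.$$

The factor in parentheses is nonsingular because

$$\|r\|^2+\lambda^Ts=\|r_{LS}\|^2+\sum\rho_i^2(1-f(\tau_i))>0.$$

Thus $N(B+FA)=N(B)$. Since $A^Tr$ is orthogonal to this space, $x$ is optimal. Uniqueness follows from (1.2). □

By (2.1), the iterate $x[\tau^k]$ passes (1.5) if $z/((1+\mu^2z^2)^k-1)\le\delta$ at each $z_i$. This function is decreasing, and the condition is also necessary when $m=n=p=1$ and $\Delta>0$. The worst-case count for Algorithm 1.1 is therefore

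$$K_0=\left\lceil\frac{\log(1+1/(\delta\mu_p))}{\log(1+\mu^2/\mu_p^2)}\right\rceil. \tag{2.4}$$

## 3. An Extremal Problem on Two Intervals

Fix $\mu$ and write $\Lambda(a,\delta)=\ell(\infty)/(2\ell(\mu))$, so that $K=\lceil\Lambda(a,\delta)\rceil$. The function $\Lambda$ is continuous and symmetric in its two positive arguments, and

$$\Lambda(a,a)=\frac{\pi}{4\arctan(\mu a)}. \tag{3.1}$$

**Lemma 3.1**

As $\delta$ increases from $0$ to $\infty$, $\Lambda(a,\delta)$ decreases strictly from $\infty$ to $1/2$. We have $\Lambda(a,\delta)\ge1$ if and only if $\mu^2a\delta\le1$, and in that case

$$\frac{\Gamma}{\sqrt{1+\delta/a}}\le\Lambda(a,\delta)\le\Gamma,\qquad \Gamma=\frac{\operatorname{arsinh}\sqrt{a/\delta}}{\operatorname{arsinh}(\mu a)}. \tag{3.2}$$

**Proof**

For $\mu<w\le\infty$, the ratio $\int_0^w\phi\big/\int_0^\mu\phi$ decreases when the positive integrand $\phi$ is multiplied by a positive, strictly decreasing function. Increasing $\delta$ has this effect. As $\delta\to0$, $\ell(\infty)\to\infty$ while $\ell(\mu)\le\mu$. As $\delta\to\infty$, $\delta\ell(\mu)\to\infty$ while $\delta(\ell(\infty)-\ell(\mu))$ stays bounded.

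The substitution $t\to1/(a\delta t)$ shows that $\ell(\infty)=2\ell(w_*)$ with $w_*=(a\delta)^{-1/2}$. Hence $\Lambda=\ell(w_*)/\ell(\mu)$. Deleting the factor $(1+\delta^2t^2)^{-1/2}$ from both integrals turns this ratio into $\Gamma$. On $[0,w_*]$ that factor decreases from $1$ to $(1+\delta/a)^{-1/2}$, which gives (3.2). □

Inequality (1.8) follows by symmetry. For each integer $k\ge1$, define $\delta_k$ by $\Lambda(a,\delta_k)=k$. By (3.2),

$$\delta_k\le\frac{1}{\mu_p\sinh^2\big(k\operatorname{arsinh}(\mu/\mu_p)\big)}. \tag{3.3}$$

The integrals are tied to polynomials through the Pell equation

$$t\,h(t)^2+(t-a^2)(t-\delta^2)\,g(t)^2=(1+\mu^2t)^{2k},\qquad \deg h,\ \deg g<k. \tag{3.4}$$

Treating such equations with elliptic functions is the classical method of Abel, Zolotarev and Akhiezer; see [2, 15].

**Lemma 3.2**

(a) If $\Lambda(a,\delta)=k$, then (3.4) has a real solution.

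(b) If $a\ne\delta$ and (3.4) has a solution, then $\Lambda(a,\delta)\le k$.

**Proof**

Suppose first that $a=\delta$, and put $\theta=\arctan\mu z$. Then $e^{2ik\theta}=(1+i\mu z)^{2k}\tau^k$. Hence $\sin2k\theta=zh(z^2)\tau^k$ with $\deg h<k$, and $\cos2k\theta$ is $\tau^k$ times a polynomial of degree $k$ in $z^2$. If $\Lambda=k$, this polynomial vanishes at $z=a$ by (3.1). The identity $\sin^2+\cos^2=1$ then gives (3.4).

Now let $a\ne\delta$ and consider the elliptic curve $y^2=\xi(\xi+a^2)(\xi+\delta^2)$, with point at infinity $O$. We use the following standard facts [17, Ch. 20]. The map $u(Q)=\int_Q^Od\xi/(2y)$ identifies the curve with $\mathbb C/\Omega$ for a lattice $\Omega$. The real elements of $\Omega$ are the integer multiples of $\int_0^\infty d\xi/y$. A divisor of degree zero belongs to a rational function if and only if the corresponding sum of values of $u$ lies in $\Omega$ (Abel's theorem).

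Let $P_0=(0,0)$, and let $P$ be the point with $\xi=\mu^{-2}$ and $y>0$. The substitution $\xi=t^{-2}$ gives

$$u(P)=\ell(\mu),\qquad u(P_0)=\ell(\infty),\qquad \Omega\cap R=2\ell(\infty)\mathbb Z.$$

(a) Here $2k\,u(P)+u(P_0)=2\ell(\infty)$, so some function $\phi$ has divisor $2kP+P_0-(2k+1)O$. Its only pole is at $O$, so $\phi=\phi_1(\xi)+y\phi_2(\xi)$ with polynomials $\phi_1$ and $\phi_2$. Since $\xi$ and $y$ have poles of orders 2 and 3, we have $\deg\phi_1\le k$ and $\deg\phi_2=k-1$.

Scale $\phi$ so that $\phi_2$ has leading coefficient $\mu^{2k}$. The divisor is invariant under conjugation, so all coefficients are then real. Because $\phi(P_0)=0$, we may write

$$\phi=\xi\,h(-\xi)+y\,g(-\xi). \tag{3.5}$$

Comparison of zeros and leading coefficients gives

$$\phi(\xi,y)\,\phi(\xi,-y)=-\xi(1-\mu^2\xi)^{2k}. \tag{3.6}$$

Dividing by $-\xi$ and setting $t=-\xi$ yields (3.4).

(b) Define $\phi$ by (3.5), so that (3.6) holds. Then $\phi$ has a simple zero at $P_0$, a zero of some order $j$ at $P$, and a zero of order $2k-j$ at $-P$. It has no other zeros, and its only pole is at $O$. By Abel's theorem, $(2j-2k)\ell(\mu)$ is an odd multiple of $\ell(\infty)$. Since $0\le j\le2k$, it follows that $2k\ell(\mu)\ge\ell(\infty)$. □

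Next let

$$\mathcal S_k=\{zh(z^2)\tau(z)^k:\ \deg h<k\}.$$

These functions are the products of $\sqrt{\tau(1-\tau)}$ with polynomials in $\tau$ of degree less than $k$. Fix $\gamma>0$ and apply Chebyshev's alternation theorem [1] with this weight on $0\le\tau\le\tau(\gamma)$. The zero of the weight is harmless, since it is never an extremal point. We obtain $C_\gamma\in\mathcal S_k$ and points $\gamma\le\zeta_1<\cdots<\zeta_k<\infty$ such that

$$|C_\gamma|\le1\ \text{ on }[\gamma,\infty),\qquad C_\gamma(\zeta_i)=(-1)^{i-1}.$$

Let $L_i\in\mathcal S_k$ be the Lagrange basis for these points. For $0<z<\zeta_1$ the sign of $L_i(z)$ is $(-1)^{i-1}$. Thus

$$C_\gamma(z)=\sum_i|L_i(z)|\quad(0\le z\le\gamma),\qquad C_\gamma'(0)=\sum_i|L_i'(0)|. \tag{3.7}$$

In particular, if $S\in\mathcal S_k$ and $|S|\le1$ on $[\gamma,\infty)$, then $|S|\le C_\gamma$ on $[0,\gamma]$. We define

$$c_k=1/C_a'(0).$$

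**Lemma 3.3**

(a) If $0<\gamma_0<\gamma$ and $\Lambda(\gamma_0,\gamma)>k$, then $C_\gamma(\gamma_0)<1$.

(b) $c_k\le\min\{1/(2k\mu),\ \delta_k\}$.

**Proof**

(a) If not, then $C_\gamma(\gamma')=1$ for some $0<\gamma'\le\gamma_0$. Write $C_\gamma=zh(z^2)\tau^k$. The polynomial $(1+\mu^2t)^{2k}-th(t)^2$ has degree $2k$. It vanishes at $\gamma'^2$ and at every $\zeta_i^2$, and the zero at $\zeta_i^2$ is multiple if $\zeta_i>\gamma$. Counting zeros shows that $\zeta_1=\gamma$ and that the polynomial equals

$$\mu^{4k}(t-\gamma'^2)(t-\gamma^2)\prod_{i\ge2}(t-\zeta_i^2)^2.$$

Lemmas 3.1 and 3.2(b) give $\Lambda(\gamma_0,\gamma)\le\Lambda(\gamma',\gamma)\le k$, a contradiction.

(b) Comparison with $\sin2k\theta\in\mathcal S_k$ gives $C_a'(0)\ge2k\mu$. If $\delta_k\ge a$, then $\Lambda(\delta_k,\delta_k)\le k$. By (3.1) this gives $\mu\delta_k\ge\tan(\pi/4k)>1/(2k)$, and we are done.

If $\delta_k<a$, solve (3.4) with $\delta=\delta_k$ and put $S=zh(z^2)\tau^k$. Then $|S|\le1$ on $[a,\infty)$ and $|S(\delta_k)|=1$, so $C_a(\delta_k)\ge1$. The $k-1$ positive zeros of $C_a$ all exceed $a$, so $C_a(z)/z$ decreases on $(0,a]$. Hence $C_a'(0)\ge1/\delta_k$. □

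## 4. An Optimal Improvement Scheme

The test (1.5) says that the quadratic

$$\varphi(x)=\mu^2\left(\|d-Bx\|^2-\delta^2\|b-Ax\|^2\right)$$

is not positive. We apply conjugate gradients to $\varphi$ with the preconditioner $H=R_\mu^TR_\mu=A^TA+\mu^2B^TB$. The Hessian may be indefinite. As in Steihaug's trust region method [16], a direction of nonpositive curvature is used for one final step.

**Algorithm 4.1**

> Choose $\mu>0$ and $\delta\ge0$. Set $x^{(1)}=x(\mu)$.
>
> For $k=1,2,\ldots$
>
> (a) Set $r=b-Ax^{(k)}$ and $s=d-Bx^{(k)}$. If $\|s\|\le\delta\|r\|$, return $x^{(k)}$.
>
> (b) Solve $\left\|\binom{\mu B}{A}g^{(k)}-\binom{\mu s}{-\mu^2\delta^2r}\right\|=\min$ and set $\nu_k=\|R_\mu g^{(k)}\|^2$.
>
> (c) Set $y^{(k)}=g^{(k)}+(\nu_k/\nu_{k-1})y^{(k-1)}$, with $y^{(1)}=g^{(1)}$.
>
> (d) Set $\kappa_k=\mu^2(\|By^{(k)}\|^2-\delta^2\|Ay^{(k)}\|^2)$.
>
> (e) Set $t_k=\nu_k/\kappa_k$ if $\kappa_k>0$, and $t_k=\varphi(x^{(k)})/(2\nu_k)$ otherwise.
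>
> (f) Set $x^{(k+1)}=x^{(k)}+t_ky^{(k)}$.

As in Algorithm 1.1, the vector $x^{(k)}$ costs one factorization and $k$ solves.

**Theorem 4.1**

Assume (1.2), $\mu_p>0$ and $\delta>0$. In exact arithmetic, Algorithm 4.1 does not break down and returns $x^{(k)}$ for some $k\le K$, where $K$ is given by (1.7). This vector satisfies (1.5) and (2.2). It is the unique solution of a problem (1.6) with $\operatorname{rank}(B+FA)=p$.

**Proof**

We have $g^{(k)}=-\frac12H^{-1}\nabla\varphi(x^{(k)})$. Hence $g^{(k+1)}=g^{(k)}-t_kTy^{(k)}$, where $T=\mu^2H^{-1}(B^TB-\delta^2A^TA)$. Put $\omega=1+\mu^2\delta^2$. Then $Tx_i=(1-\omega\tau_i)x_i$ for $q<i\le p$.

At $x(\mu)$ the normal equations read $A^Tr=-\mu^2B^Ts$. Thus $g^{(1)}$ is $\omega$ times the first correction of Algorithm 1.1:

$$g^{(1)}=-\omega\,e[\tau(1-\tau)].$$

With $\mathcal K_j=\operatorname{span}\{g^{(1)},\ldots,T^{j-1}g^{(1)}\}$ it follows that

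$$x^{(1)}+\mathcal K_{k-1}=\{x[f]:f\in\mathcal F_k\}. \tag{4.1}$$

As long as $\kappa_1,\ldots,\kappa_{k-1}>0$, the usual conjugate gradient relations hold [16]. Namely, $x^{(k)}$ minimizes $\varphi$ on (4.1), the vector $g^{(k)}$ is $H$-orthogonal to $\mathcal K_{k-1}$, and

$$\varphi(x^{(k)}+ty^{(k)})=\varphi(x^{(k)})-2t\nu_k+t^2\kappa_k .$$

If $g^{(k)}=0$, then $\mathcal K_{k-1}$ is invariant under $T$. The set (4.1) then contains every $x[\tau^j]$, and so it contains their limit $x_{LSE}$. Hence $\varphi(x^{(k)})\le\varphi(x_{LSE})\le0$, and the algorithm has already stopped in step (a). There is therefore no breakdown. If $\kappa_k\le0$, then step (e) makes $\varphi(x^{(k+1)})\le0$.

To prove termination by $k=K$, it now suffices to find $f\in\mathcal F_K$ with $\varphi(x[f])\le0$. Put $\eta=\delta_K$, so that $\eta\le\delta$ by Lemma 3.1. Use Lemma 3.2(a) to solve (3.4) with $K$ and $\eta$ in place of $k$ and $\delta$. Let $S=zh(z^2)\tau^K$, with the sign chosen so that $S(\eta)=1$, and define

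$$f=\frac{\eta\,(zS-\eta)}{z^2-\eta^2},\qquad\text{so that}\qquad 1-f=\frac{z\,(z-\eta S)}{z^2-\eta^2}.$$

The numerator of $f$ is $\tau^K$ times a polynomial in $z^2$ of degree at most $K$ that vanishes at $z=\eta$. Also $f=1$ at $z=0$. Thus $f\in\mathcal F_K$. By (3.4),

$$z^2f^2-\eta^2(1-f)^2=\frac{\eta^2z^2(S^2-1)}{z^2-\eta^2}=-\eta^2z^2(z^2-a^2)\,g(z^2)^2\,\tau^{2K}.$$

This is nonpositive for all $z\ge a$, and so (2.1) gives $\varphi(x[f])\le0$.

It remains to verify the last hypothesis of Lemma 2.1 for the returned vector. If $\Delta=0$ then $s=0$, so assume $\Delta>0$. Write

$$g^{(j)}=-\omega\,e[\tau(1-\tau)G_j],\qquad y^{(j)}=-\omega\,e[\tau(1-\tau)Y_j],$$

where $G_1=Y_1=1$ and

$$G_{j+1}=G_j-t_j(1-\omega\tau)Y_j,\qquad Y_{j+1}=G_{j+1}+(\nu_{j+1}/\nu_j)Y_j.$$

Since $t_j>0$ and $\omega\ge1$, induction gives $G_j(1)\ge1$ and $Y_j(1)\ge1$.

The $x_i$ are $H$-orthogonal with $x_i^THx_i=\alpha_i^2/\tau_i$. The orthogonality of $g^{(j)}$ to $\mathcal K_{j-1}$ therefore says that

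$$\sum\rho_i^2\tau_i(1-\tau_i)^2G_j(\tau_i)P(\tau_i)=0\qquad(\deg P\le j-2).$$

The choice $P=(G_j(1)-G_j(\tau))/(1-\tau)$ gives

$$G_j(1)\sum\rho_i^2\tau_i(1-\tau_i)G_j(\tau_i)=\sum\rho_i^2\tau_i(1-\tau_i)G_j(\tau_i)^2\ge0.$$

Hence adding a nonnegative multiple of $g^{(j)}$ to $x[f]$ cannot decrease the sum in (2.3). That sum is positive at $x^{(1)}=x[\tau]$, and $x^{(k)}-x^{(1)}$ is a nonnegative combination of the $g^{(j)}$ with $j<k$. So (2.3) holds at $x^{(k)}$. □

With $\delta=0$ the scheme is the familiar minimal residual method, and we obtain the following form of Van Loan's bounds.

**Corollary 4.2**

Assume (1.2) and $\mu_p>0$. The iterates of Algorithm 4.1 with $\delta=0$ satisfy (1.4) with

$$c=c_k\le\min\left\{\frac1{2k\mu},\ \frac1{\mu_p\sinh^2(k\operatorname{arsinh}(\mu/\mu_p))}\right\}.$$

**Proof**

The argument that excludes breakdown also applies when $\delta=0$. Since $B$ is injective on $\operatorname{span}\{x_{q+1},\ldots,x_p\}$, every $\kappa_j$ is positive. Thus $x^{(k)}$ minimizes $\|d-Bx\|$ on (4.1). The function $f=c_kC_a(z)/z$ lies in $\mathcal F_k$ and satisfies $z|f|\le c_k$ for $z\ge a$. Now apply (2.1), (2.2), Lemma 3.3(b) and (3.3). □

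## 5. Limits on Other Schemes

A *$k$-step method* is given $b$, $d$, $\mu$, $\mu_p$, the tolerance and the matrix $R_\mu$. It may compute without limit and use random numbers. It obtains further information about $A$ and $B$ only in $k$ successive steps. Each step is of one of the following kinds, where $J$ is a fixed but arbitrary integer.

(i) Multiply up to $J$ vectors by $A^T$ or $B^T$, and then multiply up to $J$ vectors by $A$ or $B$.

(ii) Choose a weight $w\in(0,\mu]$ and up to $J$ right-hand sides. For each one, receive the solution $x$ of the least-squares problem with matrix $\binom{wB}{A}$, together with $Ax$ and $Bx$.

The output may be any vector. Algorithms 1.1 and 4.1, run as far as $x^{(k)}$, are $k$-step methods. Step (i) also covers products with the orthonormal factor $\binom{\mu B}{A}R_\mu^{-1}$ and its transpose.

The hard problems rest on the next lemma. Its weights are chosen as in the optimal extrapolation designs of Hoel and Levine [12].

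**Lemma 5.1**

Let $\mathcal LW$ denote either $W(\gamma_0)$ with $0<\gamma_0<\gamma$, or $cW'(0)$ with $c>0$. Suppose $\mathcal LC_\gamma<1$. Then there are points $\gamma\le\zeta_1<\cdots<\zeta_{k+1}$ and positive numbers $\pi_i$ with sum one such that

$$(\mathcal LW)^2<\sum_{i=1}^{k+1}\pi_iW(\zeta_i)^2 \tag{5.1}$$

for every nonzero $W=zh(z^2)/\Pi(z^2)$ with $\deg h\le k$, $\Pi(t)=\prod_{j=1}^k(1+w_j^2t)$ and $0\le w_j\le\mu$.

**Proof**

First let all $w_j=\mu$. Adjoin a large point $\zeta_{k+1}$ to the alternation points of $C_\gamma$. The Lagrange basis for the larger space is

$$\tilde L_i=L_i\,\frac{\zeta_{k+1}^2-z^2}{\zeta_{k+1}^2-\zeta_i^2}\quad(i\le k),\qquad \tilde L_{k+1}=\frac{z\,\tau(z)^k}{\zeta_{k+1}\tau(\zeta_{k+1})^k}\prod_{i\le k}\frac{z^2-\zeta_i^2}{\zeta_{k+1}^2-\zeta_i^2}.$$

As $\zeta_{k+1}\to\infty$, we have $\mathcal L\tilde L_i\to\mathcal LL_i$ for $i\le k$ and $\mathcal L\tilde L_{k+1}=O(1/\zeta_{k+1})$. By (3.7) we can fix $\zeta_{k+1}$ so that $\sigma=\sum_i|\mathcal L\tilde L_i|<1$. Put $\pi_i=|\mathcal L\tilde L_i|/\sigma$. Interpolation and the Cauchy–Schwarz inequality give

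$$(\mathcal LW)^2\le\sigma^2\sum_i\pi_iW(\zeta_i)^2,$$

and the sum is positive when $W\ne0$.

A general $W$ is such a function multiplied by $(1+\mu^2z^2)^k/\Pi(z^2)$. This factor is positive and nondecreasing for $z\ge0$, so multiplication by it preserves (5.1). □

**Theorem 5.2**

Fix $\mu,a,\varepsilon>0$, an integer $k\ge1$ and a $k$-step method.

(a) If $\delta>0$ and $k<\lceil\Lambda(a,\delta)\rceil$, there is a problem satisfying (1.2), with $\mu_p=1/a$, on which the output passes (1.5) with probability less than $\varepsilon$.

(b) If $0<c<c_k$, the same is true of the test $\|d-Bx\|\le c\Delta$.

In both cases we may take $m=n=p$ sufficiently large, $b=0$ and $R_\mu=I$.

**Proof**

We treat the two cases together. In (a), put $c=0$ and increase $\delta$ slightly, if necessary, so that $\delta\ne a$ while $k<\Lambda(a,\delta)$ still holds. Then set $\gamma_0=\min(a,\delta)$, $\gamma=\max(a,\delta)$ and $\mathcal LW=W(\gamma_0)$. In (b), put $\delta=\gamma_0=0$, $\gamma=a$ and $\mathcal LW=cW'(0)$. By Lemma 3.3(a) or by the definition of $c_k$, we have $\mathcal LC_\gamma<1$. Take $\zeta_i$ and $\pi_i$ from Lemma 5.1.

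*The problem.* Let $D$ be diagonal. Its first $k+2$ entries, which we call the core, are $a,\zeta_1,\ldots,\zeta_{k+1}$. They are followed by $k+1$ fixed distinct numbers larger than $\gamma$, each repeated $N$ times. Let $\hat d$ vanish outside the core, and let its core entries satisfy

$$\hat d_0^2=\delta^2-\gamma_0^2,\qquad \hat d_i^2=\pi_i(\zeta_i^2-\delta^2)\quad(1\le i\le k+1).$$

Put $\hat A=(I+\mu^2D^2)^{-1/2}$ and $\hat B=D\hat A$. With independent Haar orthogonal matrices $U,V,X$, set

$$A=U\hat AX^T,\qquad B=V\hat BX^T,\qquad b=0,\qquad d=V\hat d.$$

Then $R_\mu=I$ and $\mu_p=1/a$. In case (b), $\Delta=1$.

*What the method can reach.* We confine the method to a block Krylov space, in the spirit of [6, 7]. Each step amounts to applications of $U,V,X$ and their transposes, with diagonal operations in between. Count $d=V\hat d$ as the first application. Count $\hat x=X^Tx$, where $x$ is the output, as the last. The total number is at most some $M$ that does not depend on $N$.

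We generate the three matrices as they are used. Suppose $X$ has so far been determined on a subspace $\mathcal H_X$. By orthogonal invariance, conditionally on the past, $X$ is a Haar isometry from $\mathcal H_X^\perp$ onto $(X\mathcal H_X)^\perp$. Applying $X$ to a vector adds that vector to $\mathcal H_X$. Applying $X^T$ to a vector outside $X\mathcal H_X$ adds a uniformly random direction of $\mathcal H_X^\perp$. We may realize this direction by projecting a fresh Gaussian vector, so the effect is to add that Gaussian vector to $\mathcal H_X$. The result of applying $X^T$ always lies in the updated $\mathcal H_X$. The same holds for $U$ and $V$.

Draw in advance $M$ Gaussian vectors $\xi_\nu$ for each of the three matrices, with independent entries of mean zero and variance $1/N$. Let $y_\nu$ be $\xi_\nu$, $D^{-1}\xi_\nu$ or $D^{-1}\hat A\xi_\nu$, according as $\xi_\nu$ is reserved for $V$, $U$ or $X$. Thus $y_\nu=\phi_\nu(D)\xi_\nu$ for a positive function $\phi_\nu$. Define

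$$\mathcal B_j=\Big\{h_0(D^2)\hat d+\sum_{\nu=1}^{3M}h_\nu(D^2)y_\nu:\ \deg h_0<j,\ \deg h_\nu\le j\Big\}.$$

Note that $\mathcal B_j+D^2\mathcal B_j\subseteq\mathcal B_{j+1}$. Let $w_j$ be the weight used in step $j$, with $w_j=\mu$ for a step of kind (i), and put $\Pi_j=\prod_{l\le j}(I+w_l^2D^2)$. We claim that after $j$ steps

$$\mathcal H_V\subseteq\Pi_j^{-1}\mathcal B_{j+1},\qquad \mathcal H_U\subseteq D\Pi_j^{-1}\mathcal B_j,\qquad \mathcal H_X\subseteq\hat A^{-1}D\Pi_j^{-1}\mathcal B_j. \tag{5.2}$$

The spaces on the right increase with $j$. For $j=0$ they already contain their reserved Gaussian vectors, and the first contains $\hat d$. So only the diagonal operations need to be checked.

Let $v$ and $u$ lie in the first and second spaces at level $j$, and put $w=w_{j+1}$. The vectors passed to $X$ in step $j+1$ are combinations of

$$\hat A^{-1}(I+w^2D^2)^{-1}Dv\qquad\text{and}\qquad \hat A^{-1}(I+w^2D^2)^{-1}u .$$

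In a step of kind (i) these are $\hat Bv$ and $\hat Au$. In a step of kind (ii) they come from the normal equations. Both lie in the third space at level $j+1$. Moreover, $\hat B$ and $\hat A$ map that space into the first and second spaces at level $j+1$. This proves (5.2).

Consequently the output satisfies

$$\hat A\hat x=D\Pi_k^{-1}\Big(h_0(D^2)\hat d+\sum_\nu h_\nu(D^2)y_\nu\Big),\qquad \deg h_0<k,\quad \deg h_\nu\le k. \tag{5.3}$$

*No such vector passes the test.* With $\hat x$ given by (5.3), regard

$$Q_N=\|\eta\hat d-\hat B\hat x\|^2-\delta^2\|\hat A\hat x\|^2-c^2\eta^2$$

as a quadratic form in the scalar $\eta$ and the coefficients of the polynomials. The number of variables does not depend on $N$.

As $N\to\infty$, the core entries of the $\xi_\nu$ tend to zero in probability. Their Gram matrix on each repeated block tends to the identity in probability. Hence, in probability and uniformly for $(w_1,\ldots,w_k)\in[0,\mu]^k$, the form $Q_N$ tends to

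$$Q_{\rm core}(\eta,h_0)+\sum_\nu\sum_z\frac{(z^2-\delta^2)\,z^2\phi_\nu(z)^2}{\Pi(z^2)^2}\,h_\nu(z^2)^2. \tag{5.4}$$

Here $z$ runs over the $k+1$ repeated values, and $Q_{\rm core}$ is $Q_N$ with $h_\nu=0$ for all $\nu\ge1$. These values exceed $\delta$ and $\deg h_\nu\le k$, so the double sum is positive definite in $h_1,\ldots,h_{3M}$.

To evaluate $Q_{\rm core}$, put $\psi=zh_0(z^2)/\Pi(z^2)$ and $W=\eta z-(z^2-\delta^2)\psi$. Expansion shows that

$$(z^2-\delta^2)\left[(\eta-z\psi)^2-\delta^2\psi^2\right]=W^2-\eta^2\delta^2 .$$

The entries $\zeta_i$ therefore contribute $\sum_i\pi_iW(\zeta_i)^2-\eta^2\delta^2$. There are three cases for the remaining terms.

- If $0<\delta<a$, then $\hat d_0=0$ and $\eta\delta=W(\delta)$.
- If $\delta>a$, the first core entry contributes $\eta^2\delta^2-W(a)^2$.
- If $\delta=0$, then $\hat d_0=0$ and $\eta=W'(0)$.

In every case

$$Q_{\rm core}=\sum_i\pi_iW(\zeta_i)^2-(\mathcal LW)^2.$$

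If $W=0$, then $\eta\Pi(t)=(t-\delta^2)h_0(t)$, which forces $\eta=0$ and $h_0=0$. So $Q_{\rm core}$ is positive definite by Lemma 5.1.

By compactness, (5.4) is positive definite uniformly in the weights. With probability tending to one, $Q_N$ is then positive definite for all choices of weights at once. Taking $\eta=1$ shows that on this event the output fails the test. For large $N$ the overall probability of success is thus below $\varepsilon$, and the same must hold for some fixed $U,V,X$. □

Theorems 4.1 and 5.2(a) show that (1.7) is the exact worst-case count for this class of methods. Corollary 4.2 and Theorem 5.2(b) show that $c_k$ is the least constant they can achieve in the middle inequality of (1.4).

This constant is nearly $\delta_k$ when $\mu_p\delta_k$ is small. To see this, apply part (a) with any $\delta<\delta_k$ to the method of Corollary 4.2. On the resulting problem,

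$$c_k\Delta\ge\|d-Bx\|>\delta\|b-Ax\|\ge\delta(1-\mu_pc_k)\Delta .$$

Letting $\delta\to\delta_k$ and using Lemma 3.3(b), we obtain $\delta_k/(1+\mu_p\delta_k)\le c_k\le\delta_k$.

## 6. Examples and Implementation Details

Table 1 compares the worst-case counts. Its entries come from (2.4), (3.1) and (3.2), and are not experimental. The first row uses values of $\mu$ and $\mu_p$ for which [18, Table 3] records no visible progress. The second and fourth rows display the symmetry between $\delta$ and $1/\mu_p$.

| $\mu$ | $\mu_p$ | $\delta$ | Algorithm 1.1 | Algorithm 4.1 |
|---|---|---|---|---|
| $10^3$ | $5000$ | $10^{-14}$ | 605 | 64 |
| $10^8$ | $10^{10}$ | $10^{-16}$ | $\approx1.4\cdot10^5$ | 761 |
| $10^8$ | $10^{10}$ | $10^{-10}$ | 6932 | 79 |
| $10^8$ | $10^{16}$ | $10^{-10}$ | $\approx10^{10}$ | 761 |

Table 1.

The usual accelerations do not attain $K$. Let $G$ be the $n\times n$ lower bidiagonal matrix with diagonal $\frac14(\epsilon,1,\ldots,1)$ and subdiagonal entries $-\frac14$, where $0<\epsilon\le1$. Set

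$$B=G/\mu,\qquad A=(I-G^TG)^{1/2},\qquad d=e_1/\mu,\qquad b=-A^{-1}G^Te_1 .$$

Then $R_\mu=I$, $x(\mu)=0$ and $x_{LSE}=(4/\epsilon)(1,\ldots,1)^T$. Also $\|b\|<\epsilon/3$ and $\mu_p\le\mu\|G^{-1}\|\le4\mu(\sqrt n/\epsilon+n)$. For $k\le n$, the set (4.1) is the span of $e_1,\ldots,e_{k-1}$.

Conjugate gradients on the multiplier equation minimizes $\|R_\mu(x-x_{LSE})\|$ on this set. Take $\epsilon=1$ and $\delta=1/(5\mu\sqrt n)$. The iterate is $4(e_1+\cdots+e_{k-1})$, so $\mu\|s\|=1$ and $\|r\|<5\sqrt n$. The test (1.5) fails for all $k\le n$, whereas $K=O(\sqrt n\log n)$ by (1.8).

The minimal residual method minimizes $\|s\|$. Take $\epsilon=n^{-3/2}/10$ and $\delta=1/\mu$. With $y=e_1+\epsilon(e_2+\cdots+e_k)$ we have $\mu s=y/\|y\|^2$, and the $i$-th entry of the iterate is $4\epsilon(k-i)/\|y\|^2$ for $i<k$. Hence $\mu\|s\|>0.99$ and $\|r\|<0.44$. Again the test fails for all $k\le n$, and now $K=O(\log n)$.

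Van Loan conjectured that slow convergence of the improvement iteration signals ill-conditioning [18, §5]. For Algorithm 4.1 this takes a precise form. If the algorithm has not stopped by

$$k=\left\lceil\frac{\pi}{4\arctan(\mu\delta)}\right\rceil,$$

then $\mu_p>1/\delta$ by Theorem 4.1, Lemma 3.1 and (3.1). The matrix $F=-v_pu_p^T/\mu_p$ then has norm less than $\delta$ and makes $B+FA$ rank deficient. In this regime (1.6) remains valid, but it need not imply a small forward error. The bound (2.2) still applies.

The orthogonal factor need not be stored, since step (b) is equivalent to $R_\mu^TR_\mu g^{(k)}=\mu^2(B^Ts-\delta^2A^Tr)$. The choice $\delta=\varepsilon\|B\|/\|A\|$ limits the perturbation of $B$ in (1.6) to $\varepsilon\|B\|$. Like the theorem of [18], our results assume exact arithmetic, and we have not analyzed Algorithm 4.1 under roundoff.

## REFERENCES

[1] N.I. Akhiezer (1956), *Theory of Approximation*, Ungar, New York.

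[2] N.I. Akhiezer (1990), *Elements of the Theory of Elliptic Functions*, American Mathematical Society, Providence.

[3] M. Arioli, C. Kruse, U. Rüde and N. Tardieu (2018), "An iterative generalized Golub-Kahan algorithm for problems in structural mechanics", arXiv:1808.07677.

[4] J.L. Barlow (1988), "Error analysis and implementation aspects of deferred correction for equality constrained least squares problems", SIAM J. Numer. Anal., 25, 1340-1358.

[5] J.L. Barlow and U.B. Vemulapati (1992), "A note on deferred correction for equality constrained least squares problems", SIAM J. Numer. Anal., 29, 249-256.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2024), "Query lower bounds for log-concave sampling", J. ACM, 71.

[7] M. Dereziński, E.N. Epperly and R.A. Meyer (2026), "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842.

[8] M. Dereziński, M.W. Mahoney, R.A. Meyer and C. Musco (2026), "From smoothed analysis to backward error: The power of adaptive perturbations", arXiv:2611.18545.

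[9] M. Dereziński, Y. Nakatsukasa and E. Rebrova (2026), "Towards universal convergence of backward error in linear system solvers", arXiv:2604.16075.

[10] P.E. Farrell, M. Neilan, C. Parker and L.R. Scott (2026), "On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems", arXiv:2605.27069.

[11] M. Fortin and R. Glowinski (1983), *Augmented Lagrangian Methods*, North-Holland, Amsterdam.

[12] P.G. Hoel and A. Levine (1964), "Optimal spacing and weighting in polynomial prediction", Ann. Math. Statist., 35, 1553-1560.

[13] E.M. Kasenally (1995), "GMBACK: a generalised minimum backward error algorithm for nonsymmetric linear systems", SIAM J. Sci. Comput., 16, 698-719.

[14] A.S. Nemirovsky (1992), "Information-based complexity of linear operator equations", J. Complexity, 8, 153-175.

[15] M.L. Sodin and P.M. Yuditskii (1993), "Functions deviating least from zero on closed subsets of the real axis", St. Petersburg Math. J., 4, 201-249.

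[16] T. Steihaug (1983), "The conjugate gradient method and trust regions in large scale optimization", SIAM J. Numer. Anal., 20, 626-637.

[17] E.T. Whittaker and G.N. Watson (1927), *A Course of Modern Analysis*, 4th ed., Cambridge University Press.

[18] C. Van Loan (1985), "On the method of weighting for equality-constrained least-squares problems", SIAM J. Numer. Anal., 22, 851-864. Numbering follows Cornell Computer Science Technical Report TR 84-604.
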